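# THE ANGULAR GAP SURVIVES NONLINEARITY: A SHARP ERROR FLOOR FOR SPECTRAL NEURAL OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear Fourier neural operator cannot approximate an order-zero multiplier more closely than the distance from its symbol to the constant matrices. This *angular gap* has been proved only for linear networks. We show that it holds, with the same constant, for nonlinear ones. First, we prove the worst-case bound for every cutoff, width, depth, continuous activation and choice of weights, using inputs of prescribed energy and uniformly bounded amplitude. Second, we find the scale at which the gap closes. It persists whenever the number of global quantities a network computes, times the volume of its local receptive field, is small. On a grid of $N^d$ points, any fixed improvement on the linear floor requires the product of depth, width and number of retained modes to be of order $N^d$, the order at which the target can be represented exactly. Third, we prove a mean-square bound on Gaussian random fields, again without restricting the weights. For input spectra $|k|^{-\gamma}$, the linear floor holds for all fixed ReLU and GELU architectures under grid refinement exactly when $\gamma\le d$.

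## 1 INTRODUCTION

A layer of the Fourier neural operator (FNO; Li et al., 2021) has two paths. One acts on finitely many Fourier modes, and the other acts on the value of the field at a single point. Neither is suited to a multiplier of the form

$$\widehat{T_\sigma u}(k)=\sigma(n_k)\,\hat u(k),\qquad n_k:=k/|k|, \tag{1}$$

such as the Leray projector, a Riesz transform or the Eshelby–Green operator. Anonymous (2026, Theorem 2 and Corollary 3) proved that every *linear* mode-truncating network has operator-norm error at least

$$\delta(\sigma):=\min_{W\in\mathbb C^{c\times c}}\ \max_{n\in\mathbb S^{d-1}}\|\sigma(n)-W\|_{\rm op}. \tag{2}$$

Their Theorem 4 is a mean-square analogue. They observed that trained nonlinear networks do little better, and listed the absence of a nonlinear theorem as a limitation.

Their proof uses the fact that a linear network is a multiplier whose symbol is constant above the cutoff. A nonlinear network has no symbol. Its activations move information from high frequencies into the retained modes and back, and one retained mode already gives universality on compact sets of inputs (Lanthaler et al., 2023). Nor does it have a finite-dimensional bottleneck, since the pointwise path carries the entire input to the output.

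We use a weaker property that survives nonlinearity. Once finitely many global numbers are known, the output at a point depends only on the input near that point. A topological argument produces a family of inputs on which all these numbers agree. We design the family so that local values are of almost no use in predicting $T_\sigma u-Wu$.

The paper contributes the following.

- We prove the lower bound (2) for all nonlinear FNOs. It also holds for networks with continuous integral kernels or softmax attention (§3).
- We give a quantitative version that allows finite grids and local convolutions (§3), and show that its threshold has the right order (§3, §4).
- We extend the mean-square floor to nonlinear networks on Gaussian inputs, and find the exact range of power-law spectra for which it holds (§3).

## 2 ORDER-ZERO TARGETS AND NONLINEAR NETWORKS

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $e(t)=e^{2\pi it}$. The domain $\Omega_N$ is the grid $(N^{-1}\mathbb Z/\mathbb Z)^d$ for $3\le N<\infty$, and is $\mathbb T^d$ for $N=\infty$. It carries the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. Let $X$ be the space of bounded Borel fields $\Omega_N\to\mathbb R^c$ with the supremum norm, and let $B(x,\rho)$ be the closed ball. Unless stated otherwise, constants $C$ depend only on $d$ and $c$.

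**Targets.** The symbol $\sigma:\mathbb S^{d-1}\to\mathbb C^{c\times c}$ is continuous and satisfies $\sigma(-n)=\overline{\sigma(n)}$, so that real fields have real images. The operator $T_\sigma$ acts by (1) on
$$\Lambda_N:=\{k\in\mathbb Z^d:0<|k|_\infty<N/2\}$$
and annihilates the mean and the Nyquist modes. We put $\|\sigma\|_{\rm Lip}:=\|\sigma\|_\infty+\operatorname{Lip}(\sigma)$, using the operator norm on matrices.

The Leray symbol $I-n\otimes n$ has $\delta=1/2$ for $d\ge2$, and the Riesz symbol $-in_1$ has $\delta=1$. Complex fields with an arbitrary continuous symbol are covered by separating real and imaginary parts. The resulting symbol is unitarily equivalent to $\operatorname{diag}(\sigma(n),\overline{\sigma(-n)})$, which has the same $\delta$.

**Networks.** A network of depth $D$, width $w$ and cutoff $K$ has hidden fields with at most $w$ channels, and computes

$$\begin{aligned}v_0(x)&=\phi_0(x,u(x)),\\ v_l(x)&=\phi_l\big(x,\ v_{l-1}(x),\ (\mathcal K_lv_{l-1})(x)+(h_l*v_{l-1})(x)\big),\qquad 1\le l\le D,\\ G(u)(x)&=\phi_{D+1}(x,v_D(x)).\end{aligned} \tag{3}$$

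The $\phi_l$ are arbitrary continuous maps, with $x$ regarded as a point of $[0,1]^d$. Each $\mathcal K_l$ is a multiplier on real fields supported on $|k|_\infty\le K$. Each $h_l$ is a finite matrix-valued measure supported in $B(0,\rho_l)$.

We call (3) an *FNO* if all $h_l=0$, and then take $\rho_l=0$. We call an FNO *standard* if its layers are $\phi(W_lv+b_l+\mathcal K_lv)$ for a scalar activation $\phi$, and its lifting and projection are feed-forward networks with that activation.

## 3 WHAT A NONLINEAR TRUNCATING NETWORK CANNOT DO

The worst-case bound uses only the following property of (3). Proofs are deferred to Appendix A.

**Definition 1.** *A map $G$ from $X$ to measurable $\mathbb R^c$-valued fields belongs to $\mathcal G_{R,\rho}$ if there is a continuous map $\Phi:X\to\mathbb R^R$ such that, for all $u,u',x$,*
$$\Phi(u)=\Phi(u')\ \text{ and }\ u=u'\text{ on }B(x,\rho)\quad\Longrightarrow\quad G(u)(x)=G(u')(x).$$

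**Lemma 2 (Finitely many global quantities).** *The network (3) belongs to $\mathcal G_{R,\rho}$ with $R=Dw(2K+1)^d$ and $\rho=\sum_l\rho_l$.*

A nonlinear map can behave differently at different amplitudes, so we fix the energy of the input and exclude tall spikes. For $r>0$ define
$$\mathcal E_r(G):=\sup\Big\{\frac{\|T_\sigma u-G(u)\|}{\|u\|}:\ u\in X,\ \ \|u\|=r,\ \ \|u\|_\infty\le 3^{d+2}c\,r\Big\}.$$
For linear $G$, this is at most the operator norm of $T_\sigma-G$.

**Theorem 3 (Nonlinear angular gap).** *Let $G\in\mathcal G_{R,\rho}$ on $\Omega_N$, and put*
$$\tau:=(R+1)\,(\rho+1/N)^d.$$
*If $\sigma$ is Lipschitz, then for every $r>0$,*
$$\mathcal E_r(G)\ \ge\ \delta(\sigma)-C\,\|\sigma\|_{\rm Lip}\ \tau^{1/(3d+c+1)}. \tag{4}$$
*If $\sigma$ is only continuous, then $\mathcal E_r(G)\ge\delta(\sigma)-\omega_\sigma(\tau)$, where $\omega_\sigma$ depends only on $\sigma$ and $\omega_\sigma(\tau)\to\omega_\sigma(0)=0$ as $\tau\to0$.*

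**Corollary 4 (Nonlinearity does not lower the floor).** *Let $r>0$.*

*(a) On $\mathbb T^d$, every FNO satisfies $\mathcal E_r(G)\ge\delta(\sigma)$. Equality is attained by a single linear layer with $K=0$.*

*(b) On a finite grid, if $\sigma$ is Lipschitz and an FNO satisfies $\mathcal E_r(G)\le\delta(\sigma)-\varepsilon$ for some $\varepsilon>0$, then*
$$Dw(2K+1)^d+1\ \ge\ \Big(\frac{\varepsilon}{C\|\sigma\|_{\rm Lip}}\Big)^{3d+c+1}N^d.$$
*The order $N^d$ is optimal, since some FNO with $Dw(2K+1)^d\le cN^d$ has zero error.*

*(c) The lower bound in (a) still holds if the terms $\mathcal K_lv$ are replaced by integrals $\int\kappa_l(x,y,v(x),v(y))\,dy$ with continuous $\kappa_l$, or by softmax attention.*

In the worst case, therefore, no FNO on $\mathbb T^d$ approximates the Leray projector with relative error below $1/2$. None approximates a Riesz transform better than the zero map does.

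We now turn to average error. Let $(p_k)_{k\in\Lambda_N}$ be a probability vector with $p_{-k}=p_k$. Let $u$ be the centered real Gaussian field with covariance $c^{-1}\sum_kp_k\,e(k\cdot(x-y))\,I_c$, so that $\mathbb E\|u\|^2=1$. Put

$$\bar\sigma:=\sum_kp_k\,\sigma(n_k),\qquad \mathcal V:=\frac1c\sum_kp_k\|\sigma(n_k)-\bar\sigma\|_F^2,\qquad \theta(s):=\sup_{|A|\le s}\ \sum_{k\in A}p_k.$$

The angular variance $\mathcal V$ is the mean-square error of $u\mapsto\bar\sigma u$. It is the unnormalized floor of Anonymous (2026, Theorem 4) at $K=0$, and is at least their floor at every other $K$. The number $\theta(s)$ is the share of input energy in the $s$ strongest modes.

Recall that a class of real functions has *pseudo-dimension* at most $P$ if the sets $\{(a,t):f(a)>t\}$, for $f$ in the class, form a family of VC dimension at most $P$.

**Theorem 5 (Nonlinear angular gap, ensemble form).** *Let $G(u)(x)=F(x,u(x),\Phi(u))$, where $\Phi$ is any measurable map into $\mathbb R^R$, and $F$ is Borel and continuous in its last argument. Suppose that each output coordinate of the class $\{F(\cdot,\cdot,z):z\in\mathbb R^R\}$ has pseudo-dimension at most an integer $P\ge1$. Then, for every $N\le\infty$ and every spectrum $p$,*
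$$\mathbb E\|T_\sigma u-G(u)\|^2\ \ge\ \mathcal V-C\,\|\sigma\|_\infty^2\,\theta(P)^{1/4}. \tag{5}$$

**Corollary 6 (The roughness threshold is $\gamma=d$).** *Let $p_k\propto|k|^{-\gamma}$ on $\Lambda_N$, with $\gamma\ge0$, and let $N\to\infty$.*

*(a) If $\gamma\le d$, every fixed standard FNO architecture with ReLU or GELU activation satisfies*
$$\inf_{\rm weights}\ \mathbb E\|T_\sigma u-G(u)\|^2\ \ge\ \mathcal V-o(1).$$

*(b) If $\gamma<d$, the same holds for growing standard ReLU architectures with $n_wn_\ell\log n_w=o(N^d)$. Here $n_\ell$ is the total number of layers, and $n_w$ is $Dw(2K+1)^d$ plus the number of pointwise weights and biases.*

*(c) If $\gamma>d$ and $\sigma$ is not constant, the conclusion of (a) fails for some fixed architecture.*

For the two-dimensional Leray projector, lattice symmetry gives $\bar\sigma=I/2$ and $\mathcal V=\frac12\mathbb E\|T_\sigma u\|^2$. Thus, for $\gamma\le2$, the relative root-mean-square error of a fixed architecture is asymptotically at least $1/\sqrt2$, even if it is retrained at each resolution.

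**Remark 7 (Scope).** These results are consistent with universality, which fixes a compact input set or an input law and then lets the network grow. On $\mathbb T^d$ the inputs in $\mathcal E_r$ form a bounded, noncompact set. In Corollary 6 the input law changes with $N$.

## 4 A LAYER THAT CLOSES THE GAP

Corollary 4(b) shows that $\tau\asymp1$ is the right scale on a grid when $\rho=0$. The same is true in the continuum when $\rho>0$. The construction is the classical splitting of a kernel into short-range and long-range parts (Ewald, 1921).

**Proposition 8 (A local operator plus a mode table).** *Let $N=\infty$, $0<\rho\le1/2$ and $R\ge c$, and let $\sigma$ be Lipschitz. Some $G\in\mathcal G_{R,\rho}$ is linear as a map into $L^2$ and satisfies*
$$\|T_\sigma-G\|_{L^2\to L^2}\le C\,\|\sigma\|_{\rm Lip}\,\tau^{-1/d}.$$

For $R\ge c$, the optimal error in $\mathcal G_{R,\rho}$ therefore tends to $\delta(\sigma)$ as $R\rho^d\to0$, and to zero as $R\rho^d\to\infty$. Linear maps achieve both limits.

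## 5 RELATED WORK

**Approximation by neural operators.** The constants $\delta(\sigma)$ and $\mathcal V$, and the linear theorems that we extend, are due to Anonymous (2026). Subedi & Tewari (2024) give truncation rates for linear Fourier estimators. Kovachki et al. (2021) and Lanthaler et al. (2023) prove universality. The latter also identify the encoder–decoder structure behind Lemma 2. The lower bounds of Lanthaler (2024) and Liu & Shen (2026) concern whole classes of Lipschitz or Hölder operators, whereas ours give the exact constant for each individual order-zero target. Local kernels have been combined with Fourier layers by Liu-Schiaffini et al. (2024), and through an Ewald splitting by Han et al. (2026).

**Optimality of linear rules.** The closest precedent for the sharp constant comes from team decision theory, in which each agent acts on its own linear observation. For quadratic costs, linear rules are optimal in the Gaussian setting (Radner, 1962) and in the minimax setting (Gattami et al., 2012). In our terms these results concern finitely many points and $R=0$. We borrow from this literature the idea of turning a dual certificate into a rotation-invariant random input. Our theorems add $R$ nonlinear quantities that may depend on the whole input and are shared by all points.

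**Topological and statistical tools.** The use of Borsuk's theorem against continuous encoders goes back to DeVore et al. (1989). We need a whole orbit of inputs with one code, and use the cyclic version of the theorem (Bárány et al., 1981; Dold, 1983) with the necklace parameterization of Alon (1987). The proof of Theorem 5 treats $\Phi(u)$ as a parameter fitted to a sample of points. Its last step is an offset maximal inequality of the kind used by Liang et al. (2015).

## 6 LIMITATIONS AND CONCLUSION

The leading constants in (4) and (5) are sharp, but we do not claim that the exponents in the remainders are. The remainders are too large to certify the errors measured by Anonymous (2026) on $64^2$ grids, where $Dw(2K+1)^d$ already exceeds $N^d$. Unlike its linear predecessor, Theorem 5 assumes Gaussian inputs. It also does not cover local convolutions. The hard inputs in Theorem 3 are oscillatory and discontinuous, so that theorem gives no floor on a fixed ball of positive smoothness.

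Within these limits, the angular gap is caused by the small amount of information that a truncating network exchanges between points. Activations change which information is exchanged, but they leave the worst-case floor exactly where it is for a linear layer.

## REFERENCES

N. Alon. Splitting necklaces. *Advances in Mathematics*, 63, 1987.

Anonymous. Direction, not bandwidth: What limits spectral neural operators. Submission to ICLR 2027, 2026.

I. Bárány, S. B. Shlosman, and A. Szűcs. On a topological generalization of a theorem of Tverberg. *Journal of the London Mathematical Society*, 23, 1981.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics*, 19, 1983.

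P. P. Ewald. Die Berechnung optischer und elektrostatischer Gitterpotentiale. *Annalen der Physik*, 369, 1921.

A. Gattami, B. Bernhardsson, and A. Rantzer. Robust team decision theory. *IEEE Transactions on Automatic Control*, 57, 2012.

M. Han, D. Z. Huang, Y. Wang, Y. Zhang, and J. Zhou. Geometric generalization of neural operators from a kernel integral perspective. arXiv:2602.01498, 2026.

N. Kovachki, S. Lanthaler, and S. Mishra. On universal approximation and error bounds for Fourier neural operators. *JMLR*, 22, 2021.

S. Lanthaler. Operator learning of Lipschitz operators: An information-theoretic perspective. arXiv:2406.18794, 2024.

S. Lanthaler, Z. Li, and A. M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.

M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45, 1992.

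Z. Li et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

R. Liu and J. Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.

M. Liu-Schiaffini et al. Neural operators with localized integral and differential kernels. *ICML*, 2024.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

R. Radner. Team decision problems. *Annals of Mathematical Statistics*, 33, 1962.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13, 1972.

U. Subedi and A. Tewari. Controlling statistical, discretization, and truncation errors in learning Fourier linear operators. arXiv:2408.09004, 2024.

A. J. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Mathematica*, 5, 1999.

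## A PROOFS AND SUPPORTING RESULTS

### A.1 PROOFS OF THE RESULTS IN SECTIONS 3 AND 4

The proofs below use Lemmas 9–13, which are stated and proved in §A.2.

**Proof of Lemma 2.** Let $\Phi(u)$ list the Fourier coefficients of $v_0,\dots,v_{D-1}$ with $|k|_\infty\le K$. By conjugate symmetry, these amount to at most $Dw(2K+1)^d$ real numbers. The map $\Phi$ is continuous, because each $\phi_l$ is uniformly continuous on bounded sets and the linear terms are bounded in the supremum norm.

If $\Phi(u)=\Phi(u')$, the terms $\mathcal K_lv_{l-1}$ are the same for both inputs. If also $u=u'$ on $B(x,\rho)$, induction gives $v_l=v_l'$ on $B(x,\rho-\rho_1-\dots-\rho_l)$. Hence the outputs agree at $x$. □

**Proof of Theorem 3.** Suppose first that $\sigma$ is Lipschitz. Replacing $G$ by $G(r\,\cdot)/r$, and then rescaling $G$ and $\sigma$ together, we may assume that $r=1$ and $\|\sigma\|_{\rm Lip}\le1$. We may also assume $\delta:=\delta(\sigma)>0$. Note that $\delta\le1$.

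It suffices to find $\varepsilon_0=\varepsilon_0(d,c)\in(0,1)$ such that
$$0<\varepsilon\le\varepsilon_0\ \text{ and }\ \tau\le\tfrac18\,16^{-d}\,\varepsilon^{3d+c+1}\quad\Longrightarrow\quad\mathcal E_1(G)\ge\delta-C\varepsilon. \tag{6}$$
Indeed, (4) follows by taking the infimum over admissible $\varepsilon$. If there is none, then $\tau$ is bounded below and (4) is trivial for large $C$.

*Step 1: scales.* By Bertrand's postulate there is a prime $q\in[\varepsilon^{-c-1},4\varepsilon^{-c-1}]$. Put
$$b:=\big\lceil(2(R+1)q)^{1/d}\big\rceil,\qquad M:=b^d,\qquad\kappa:=b/\varepsilon.$$
Since $b\le2\big(8(R+1)\varepsilon^{-c-1}\big)^{1/d}$, the hypothesis in (6) gives
$$b\,(\rho+1/N)\le\varepsilon^3/8,\qquad\kappa\,(\rho+1/N)\le\varepsilon^2/8. \tag{7}$$
For small $\varepsilon_0$ we also have $\kappa\ge\sqrt d$.

Take $W$ and $(n_j,v_j,y_j)_{j\le J}$ from Lemma 9, and note that $\|W\|_{\rm op}\le2$. Let $k_j\in\mathbb Z^d$ be a lattice point nearest to $\kappa n_j$. Then $|k_j-\kappa n_j|\le\sqrt d/2\le\kappa/2$, and so $|k_j|\rho\le\varepsilon^2$.

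Let $x_1,\dots,x_M\in\Omega_N$ be points nearest to those of $(b^{-1}\mathbb Z/\mathbb Z)^d$. Their mutual distances in the maximum norm are at least $1/b-1/N$. Let $Q:=\{|x|_\infty<1/(4b)\}$. By (7), the cubes $x_i+Q$ are at distance greater than $\rho$ from one another.

Define $\chi(x):=A_0(1-4b|x|_\infty)_+$, with $A_0>0$ chosen so that $d\nu:=M\chi^2dx$ is a probability measure on $\Omega_N$. The set $\{|x|_\infty\le1/(8b)\}$ has measure at least $(8b)^{-d}$ in $\Omega_N$, so $A_0\le2\cdot8^{d/2}$.

*Step 2: the target on modulated waves.* Let $a=\sum_i\alpha_i\,\chi(\cdot-x_i)$, with complex coefficients $|\alpha_i|\le3c$. Write $e_j(x):=e(k_j\cdot x)$. We claim that
$$\big\|(T_\sigma-W)(a\,e_jv_j)-\delta\,a\,e_jy_j\big\|\le C\varepsilon. \tag{8}$$

The function $a$ is bounded by $C$ and is $Cb$-Lipschitz. Parseval's identity therefore gives
$$\sum_k(1+|k|)^2|\hat a(k)|^2\le Cb^2.$$
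On a finite grid, $k$ runs here over representatives with $|k|_\infty\le N/2$. The bound then follows by applying Parseval's identity to difference quotients, since $N|e(t/N)-1|\ge4|t|$ for $|t|\le N/2$.

Let $\beta$ be the symbol of $T_\sigma-W$, extended periodically if $N<\infty$. Then
$$\|\beta(k_j+k)-(\sigma(n_j)-W)\|_{\rm op}\le C(1+|k|)/\kappa.$$
For $|k|>\kappa/4$, this holds because both matrices are bounded. For $|k|\le\kappa/4$, we have $\kappa/4\le|k_j+k|\le2\kappa<N/2$. Thus $k_j+k\in\Lambda_N$, its direction is within $(\sqrt d+2|k|)/\kappa$ of $n_j$, and the Lipschitz bound on $\sigma$ applies.

Since $(\sigma(n_j)-W)v_j=\delta y_j$, the left side of (8) is at most $Cb/\kappa=C\varepsilon$.

*Step 3: inputs with the same global quantities.* Apply Lemma 10 with these $k_j$, $q$ and $\nu$. It provides $\zeta^g,U_g,V_g,\psi_g$ for $g\in\mathbb Z_q$, and a function $\Delta$. Apply Lemma 11 to the fields $\varphi_{i,g}:=(\chi\psi_g)(\cdot-x_i)$ and the continuous map
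$$\Psi(u):=(\Phi(u),\|u\|)\in\mathbb R^{R+1}.$$
We obtain $g_i\in\mathbb Z_q$ and $a_i\in[0,\sqrt2]$, with $\sum_ia_i^2=M$, such that the $q$ fields
$$u_h:=\sum_{i=1}^Ma_i\,(\chi\psi_{g_i+h})(\cdot-x_i),\qquad h\in\mathbb Z_q,$$
have the same value of $\Phi$ and the same norm.

This norm is $1$, because the cubes are disjoint and Lemma 10(i) gives
$$\frac1q\sum_h\|u_h\|^2=\frac1q\sum_g\int|\psi_g|^2\,d\nu=1.$$
For small $\varepsilon_0$ we have $|\psi_g|\le3c$, so $\|u_h\|_\infty\le3\sqrt2\,cA_0\le3^{d+2}c$. Every $u_h$ is therefore admissible in $\mathcal E_1(G)$.

*Step 4: the error on this family.* Define $\tilde U_h$ and $\tilde V_h$ by the formula for $u_h$, with $U_g$ and $V_g$ in place of $\psi_g$. Then $\|u_h-\tilde U_h\|\le C\varepsilon$. Moreover,
$$\tilde U_h=\operatorname{Re}\sum_ja^{(j)}e_jv_j,\qquad\tilde V_h=\operatorname{Re}\sum_ja^{(j)}e_jy_j,$$
where
$$a^{(j)}:=\sum_ia_i\,\zeta_j^{g_i+h}\,e(-k_j\cdot x_i)\,\chi(\cdot-x_i).$$
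The operator $T_\sigma-W$ has norm at most $3$ and commutes with taking real parts. Hence (8) gives
$$\|(T_\sigma-W)u_h-\delta\tilde V_h\|\le C\varepsilon. \tag{9}$$

Put $H_h:=G(u_h)-Wu_h$, and fix $i$ and $x\in Q\cap\Omega_N$. The ball $B(x_i+x,\rho)$ meets no cube other than $x_i+Q$. So if $\psi_{g_i+h}=\psi_{g_i+h'}$ on $B(x,\rho)$, then $u_h=u_{h'}$ on $B(x_i+x,\rho)$. In that case Definition 1 gives $H_h(x_i+x)=H_{h'}(x_i+x)$.

If $a_i>0$, we may thus apply Lemma 10(ii) to $f_{g_i+h}:=H_h(x_i+x)/(\delta a_i\chi(x))$. This gives
$$\frac1q\sum_h\big|\delta\tilde V_h-H_h\big|^2(x_i+x)\ \ge\ \delta^2a_i^2\chi(x)^2\Delta(x),$$
which is also true when $a_i=0$. Integrating in $x$ and summing over $i$, we get
$$\frac1q\sum_h\|\delta\tilde V_h-H_h\|^2\ \ge\ \delta^2\int\Delta\,d\nu\ \ge\ \delta^2(1-C\varepsilon).$$
Some $h$ therefore has $\|\delta\tilde V_h-H_h\|\ge\delta(1-C\varepsilon)$. Since $T_\sigma u_h-G(u_h)=(T_\sigma-W)u_h-H_h$, the estimate (9) proves (6).

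*Continuous symbols.* Replacing $\sigma$ by $\sigma'$ changes each of $\delta(\sigma)$ and $\mathcal E_r(G)$ by at most $\|\sigma-\sigma'\|_\infty$. We may therefore take
$$\omega_\sigma(\tau):=\inf_{\sigma'}\Big(2\|\sigma-\sigma'\|_\infty+C\|\sigma'\|_{\rm Lip}\,\tau^{1/(3d+c+1)}\Big),$$
where $\sigma'$ runs over Lipschitz symbols with $\sigma'(-n)=\overline{\sigma'(n)}$. Such symbols approximate $\sigma$ uniformly, which gives the stated limit. □

**Proof of Corollary 4.** (a) Lemma 2 applies with $\rho=0$, and $N=\infty$, so $\tau=0$. For equality, take $G(u)=W(u-\hat u(0))$, where $W$ is a real minimizer in (2). One exists by the first paragraph of the proof of Lemma 9.

(b) Rearrange (4), with $\tau=(Dw(2K+1)^d+1)N^{-d}$. For zero error, use one linear layer of width $c$ whose table contains all of $\Lambda_N$.

(c) On inputs with $\|u\|_\infty\le3^{d+2}cr$, the hidden fields take values in a fixed compact set. By the Stone–Weierstrass theorem, each $\kappa_l$ can be approximated uniformly, for values in a neighborhood of this set, by finite sums $\sum_ja_j(x,v(x))\,b_j(y,v(y))$ with continuous factors.

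The network built from these sums belongs to $\mathcal G_{R,0}$ for some finite $R$, with $\Phi$ listing the integrals of the $b_j$. By Theorem 3 its error is at least $\delta(\sigma)$. By induction on the layers, its output approximates that of $G$ uniformly on the admissible inputs, so the bound passes to $G$.

Softmax attention is a quotient of two such integrals. Its denominator is bounded away from zero on the admissible inputs, so the division can be absorbed into a continuous $\phi_l$. □

**Proof of Theorem 5.** By rescaling, assume $\|\sigma\|_\infty\le1/2$. The matrix $\bar\sigma$ is real. Fix an output coordinate. Let $V$ be that coordinate of $(T_\sigma-\bar\sigma)u$, and let $f_z(x,y)$ be that coordinate of $F(x,y,z)-\bar\sigma y$. Subtracting a fixed function does not change the pseudo-dimension.

The field $V$ is stationary and jointly Gaussian with $u$. Its spectral weights $p_k':=\mathbb E|\hat V(k)|^2$ satisfy $p'_k\le p_k$. By the definition of $\bar\sigma$,
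$$\mathbb E[V(x)\,u(x)]=0\quad\text{for every }x. \tag{10}$$
Put $v^2:=\sum_kp_k'\le1$. The sum of $v^2$ over the output coordinates is $\mathcal V$.

Let $n\ge1$ be an integer and put $s:=Pn^2$. Draw $x_1,\dots,x_s$ uniformly from $\Omega_N$, independently of each other and of $u$. The mean-square error in our coordinate is
$$\frac1s\,\mathbb E\sum_i\big(V(x_i)-f_{\Phi(u)}(x_i,u(x_i))\big)^2\ \ge\ \frac1s\,\mathbb E\inf_z\sum_i\big(V(x_i)-f_z(x_i,u(x_i))\big)^2. \tag{11}$$

Write $(V(x_i))_i=V'+Z$ as in Lemma 12, with $\lambda=n$. Condition on the points, on $(u(x_i))_i$ and on $V'$. The set
$$\mathcal F:=\big\{\big(f_z(x_i,u(x_i))-V'_i\big)_{i\le s}:z\in\mathbb R^R\big\}$$
is then fixed, and it satisfies the hypothesis of Lemma 13 by the definition of pseudo-dimension. Lemmas 12 and 13 show that (11) is at least
$$v^2-C\theta(Pn^2)-\frac2n-C\Big(\frac{\log(en^2)}{n}\Big)^{9/10}\ \ge\ v^2-C\big(n^2\theta(P)+n^{-3/4}\big).$$
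Here we used the subadditivity of $\theta$. Take $n=\lceil\theta(P)^{-1/3}\rceil$ and sum over the coordinates. □

**Proof of Corollary 6.** Let $z=\Phi(u)$ list the coefficients of the fields $\mathcal K_lv_{l-1}$ in the real trigonometric basis. A standard FNO then has the form $F(x,u(x),z)$. Here $F$ is a feed-forward network whose inputs are $u(x)$, $x$ and the retained sines and cosines at $x$, and $z$ is among its weights.

A ReLU network with $n_w$ parameters and $n_\ell$ layers has pseudo-dimension $O(n_wn_\ell\log n_w)$ (Bartlett et al., 2019). A GELU network is definable, jointly in its inputs and weights, in the expansion of the real field by total Pfaffian functions. This structure is o-minimal (Wilkie, 1999), and definable families of sets in an o-minimal structure have finite VC dimension (Laskowski, 1992). In both cases $P$ is bounded in terms of the architecture alone.

Comparison of sums with integrals gives, with constants that also depend on $\gamma$,
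$$\theta(P)\le C\,(P/N^d)^{1-\gamma/d}\quad(\gamma<d),\qquad\theta(P)\le C\,\frac{\log(2P)}{\log N}\quad(\gamma=d).$$
Parts (a) and (b) now follow from (5).

If $\gamma>d$, the spectra converge in $\ell^1$ to a strictly positive spectrum on $\mathbb Z^d\setminus\{0\}$. Lattice directions are dense in the sphere and $\sigma$ is not constant, so $\mathcal V$ has a positive limit. The truncation of $T_\sigma$ to $|k|_\infty\le K$ has mean-square error $O(K^{d-\gamma})$, uniformly in $N$. For large fixed $K$ this is below that limit. Both activations satisfy $\phi(t)-\phi(-t)=t$, so a standard FNO realizes this truncation exactly. □

**Proof of Proposition 8.** Choose a real smooth function $\eta$ supported in $B(0,\rho/4)$, with $\|\eta\|=1$ and $\|\nabla\eta\|\le C/\rho$. Define
$$Su:=\int_{\mathbb T^d}\eta(\cdot-y)\,T_\sigma\big(\eta(\cdot-y)\,u\big)\,dy.$$
If $u$ vanishes on $B(x,\rho)$, then $Su$ vanishes almost everywhere on $B(x,\rho/2)$. Define $Su(x)$ as the limit of its averages over balls shrinking to $x$, and as zero where this limit does not exist. Then $Su(x)$ depends only on the restriction of $u$ to $B(x,\rho)$.

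Let $a$ be the symbol of $T_\sigma$, with $a(0)=0$. Expanding $\eta$ in its Fourier series shows that $S$ has symbol $\sum_m|\hat\eta(m)|^2a(k+m)$. For $k\ne0$ we have
$$\|a(k+m)-a(k)\|_{\rm op}\le2\|\sigma\|_{\rm Lip}\frac{|m|}{|k|},\qquad\sum_m|m|\,|\hat\eta(m)|^2\le\frac C\rho.$$
So the two symbols differ by at most $C\|\sigma\|_{\rm Lip}/(\rho|k|)$.

Let $K\ge0$ be the largest integer with $c(2K+1)^d\le R$. Add to $S$ the table that cancels the difference on $|k|_\infty\le K$. The resulting map belongs to $\mathcal G_{R,\rho}$, and its error is at most $C\|\sigma\|_{\rm Lip}/(\rho(K+1))\le C\|\sigma\|_{\rm Lip}\tau^{-1/d}$. □

### A.2 SUPPORTING RESULTS

**Lemma 9 (A certificate for the gap).** *Suppose $\delta=\delta(\sigma)>0$. There are a real minimizer $W$ in (2), an integer $J\le c^2+1$, directions $n_j$ and vectors $v_j,y_j\in\mathbb C^c$ for $j\le J$, such that*
$$(\sigma(n_j)-W)v_j=\delta y_j,\qquad\sum_j|v_j|^2=\sum_j|y_j|^2=1,\qquad\operatorname{Re}\sum_jy_jv_j^*=0.$$

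*Proof.* The function minimized in (2) is convex and coercive. It is also invariant under $W\mapsto\overline W$, because $\sigma(-n)=\overline{\sigma(n)}$. Hence it has a real minimizer $W$.

For a direction $n$ and a unit vector $v$, write $y(n,v):=\delta^{-1}(\sigma(n)-W)v$, so that $|y|\le1$. The set $A$ of pairs with $|y|=1$ is compact and nonempty.

Suppose that $0$ is not in the convex hull of $\{\operatorname{Re}(yv^*):(n,v)\in A\}$. By separation, there are a real matrix $H$ and $\eta>0$ such that $\operatorname{Re}\big((Hv)^*y\big)>\eta$ on an open neighborhood of $A$. On that neighborhood, for small $t>0$,
$$|y-tHv|^2\le1-2t\eta+t^2\|H\|_{\rm op}^2<1.$$
Outside it, $|y|$ is bounded away from $1$ by compactness. So $W+t\delta H$ gives a smaller value in (2) for small $t>0$, a contradiction.

By Carathéodory's theorem, $0$ is thus a convex combination of at most $c^2+1$ of these matrices. Multiply the corresponding vectors $v$ and $y$ by the square roots of the weights. □

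**Lemma 10 (Patterns whose local values do not predict the target).** *Let $v_j,y_j$ be as in Lemma 9. Let $\varepsilon>0$ be sufficiently small in terms of $c$, let $q\ge\varepsilon^{-c-1}$ be an integer, and let $k_j\in\mathbb Z^d$ satisfy $|k_j|\rho\le\varepsilon^2$. Let $\nu$ be a Borel probability measure on $\mathbb T^d$. There are vectors $\zeta^g\in\mathbb C^J$ with $|\zeta^g|\le2c$ and Borel fields $\psi_g$, indexed by $g\in\mathbb Z_q$, and a bounded Borel function $\Delta$ with $\int\Delta\,d\nu\ge1-C\varepsilon$, such that the fields*
$$U_g(x):=\operatorname{Re}\sum_j\zeta^g_j\,e(k_j\cdot x)\,v_j,\qquad V_g(x):=\operatorname{Re}\sum_j\zeta^g_j\,e(k_j\cdot x)\,y_j$$
*have the following properties.*

*(i) $\|\psi_g-U_g\|_\infty\le C\varepsilon$ for every $g$, and $\frac1q\sum_g\int|\psi_g|^2d\nu=1$.*

*(ii) Fix $x$, and suppose the vectors $f_g\in\mathbb R^c$ satisfy $f_g=f_{g'}$ whenever $\psi_g=\psi_{g'}$ on $B(x,\rho)$. Then $\frac1q\sum_g|V_g(x)-f_g|^2\ge\Delta(x)$.*

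*Proof.* Draw the $\zeta^g$ independently and uniformly from the sphere of radius $\sqrt{2J}\le2c$ in $\mathbb C^J=\mathbb R^{2J}$. As a real vector, each has identity covariance. We have $|U_g|,|V_g|\le2c$ and $\mathbb E|U_g(x)|^2=\mathbb E|V_g(x)|^2=1$.

For fixed $x$, write $U_g(x)=L\zeta^g$ and $V_g(x)=L'\zeta^g$, with real $c\times2J$ matrices $L,L'$. Then $L'L^{\mathsf T}=\operatorname{Re}\sum_jy_jv_j^*=0$. Consider the orthogonal map that fixes the row space of $L$ and negates its orthogonal complement. It preserves the law of $\zeta^g$, fixes $U_g(x)$ and negates $V_g(x)$. Therefore
$$\mathbb E[V_g(x)\mid U_g(x)]=0. \tag{12}$$

Draw $\xi$ uniformly from $[0,1]^c$, independently of the $\zeta^g$. Define, coordinatewise,
$$\psi_g^0:=\varepsilon\lfloor U_g/\varepsilon+\xi\rfloor.$$
Then $|\psi^0_g-U_g|\le\sqrt c\,\varepsilon$, and all the $\psi_g^0$ take values in one set of at most $C\varepsilon^{-c}$ points.

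On $B(x,\rho)$, the field $U_g$ differs from $U_g(x)$ by at most $4\pi c\,\varepsilon^2$. Call $g$ *stable at $x$* if every coordinate of $U_g(x)/\varepsilon+\xi$ is at distance greater than $4\pi c\,\varepsilon$ from $\mathbb Z$. If $g$ is stable at $x$, then $\psi_g^0$ is constant on $B(x,\rho)$.

Let $A$ run over the nonempty level sets of $g\mapsto\psi^0_g(x)$, and define
$$\begin{aligned}Z_1(x)&:=\frac1q\,\#\{g\text{ not stable at }x\},\qquad Z_2(x):=\frac1q\sum_A\frac1{|A|}\Big|\sum_{g\in A}V_g(x)\Big|^2,\\ Z_3(x)&:=\Big|\frac1q\sum_g|U_g(x)|^2-1\Big|+\Big|\frac1q\sum_g|V_g(x)|^2-1\Big|.\end{aligned}$$

Averaging over $\xi$ gives $\mathbb EZ_1\le C\varepsilon$. Conditionally on $\xi$ and all the $U_g(x)$, the level sets are fixed, and the $V_g(x)$ are independent and centered by (12). Each level set thus contributes at most $4c^2/q$ to the conditional mean of $Z_2$, so $\mathbb EZ_2\le C\varepsilon^{-c}/q\le C\varepsilon$. Independence also gives $\mathbb EZ_3\le Cq^{-1/2}\le C\varepsilon$. By Fubini's theorem we can fix a realization with
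$$\int(Z_1+Z_2+Z_3)\,d\nu\le C\varepsilon.$$

For this realization, $s_0^2:=\frac1q\sum_g\int|\psi_g^0|^2d\nu$ is within $C\varepsilon$ of $1$. Hence $\psi_g:=\psi^0_g/s_0$ satisfies (i).

Now let $(f_g)$ be as in (ii). Projecting each $f_g$ onto the ball of radius $2c$ preserves the hypothesis and does not increase the error, so assume $|f_g|\le2c$. On the stable indices of a level set $A$, the vector $f_g$ has a single value $f_A$. Put $f_A=0$ if $A$ has no stable index.

Replacing $f_g$ by $f_A$ at the remaining indices increases the average squared error by at most $16c^2Z_1(x)$. The best constant on each $A$ is the mean of the $V_g(x)$ over $A$, so the new average is at least $\frac1q\sum_g|V_g(x)|^2-Z_2(x)$. Thus (ii) holds with $\Delta:=1-16c^2Z_1-Z_2-Z_3$. □

**Lemma 11 (An orbit with a single code).** *Let $q$ be prime, $n\ge1$ and $M\ge2n(q-1)$. Let $\varphi_{i,g}\in X$ for $1\le i\le M$ and $g\in\mathbb Z_q$, and let $\Psi:X\to\mathbb R^n$ be continuous. There are $g_i\in\mathbb Z_q$ and $a_i\in[0,\sqrt2]$, with $\sum_ia_i^2=M$, such that $\Psi\big(\sum_ia_i\varphi_{i,g_i+h}\big)$ does not depend on $h\in\mathbb Z_q$.*

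*Proof.* We use Dold's theorem (Matoušek, 2003, Theorem 6.2.6): for a nontrivial finite group, there is no continuous equivariant map from an $(m-1)$-connected space to a finite complex of dimension at most $m-1$ on which the group acts freely.

Put $m:=n(q-1)$, and let $E$ be the join of $m+1$ copies of the discrete set $\mathbb Z_q$. This space is $(m-1)$-connected. A point $\mathbf t\in E$ consists of weights $t_0,\dots,t_m\ge0$ with sum $1$, together with a color in $\mathbb Z_q$ for each positive weight. The group acts by shifting all colors.

Cut $[0,M]$ into consecutive intervals of lengths $Mt_0,\dots,Mt_m$, and give them these colors. Let $\mu_{i,g}(\mathbf t)$ be the length of color $g$ inside $[i-1,i]$, and put $\alpha_{i,g}:=(2\mu_{i,g}-1)_+$. These are continuous functions on $E$. For each $i$, at most one $g$ has $\alpha_{i,g}>0$.

At least $M-m\ge M/2$ of the unit intervals have no cut in their interior. Hence
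$$\bar\alpha^2:=\frac1M\sum_{i,g}\alpha_{i,g}^2\in[1/2,1].$$
The map $\mathbf t\mapsto u_{\mathbf t}:=\bar\alpha^{-1}\sum_{i,g}\alpha_{i,g}\varphi_{i,g}$ is therefore continuous. Along any orbit, its values have the form stated in the lemma.

Suppose that $\Psi(u_{\mathbf t})$ is constant on no orbit. Take the tuple $(\Psi(u_{h\cdot\mathbf t}))_{h\in\mathbb Z_q}$, subtract its mean from each entry, and normalize. This defines a continuous equivariant map from $E$ to the unit sphere of $\{(z_h)\in(\mathbb R^n)^q:\sum_hz_h=0\}$. That sphere has dimension $m-1$, and cyclic shifts act freely on it because $q$ is prime. This contradicts Dold's theorem. □

**Lemma 12 (A random sample leaves the residual unpredictable).** *Let $V$, $p'_k$ and $v^2$ be as in the proof of Theorem 5. Let $x_1,\dots,x_s$ be independent uniform points, independent of $u$, and let $\lambda>0$. Conditionally on the points, there is a decomposition $(V(x_i))_i=V'+Z$ in which $Z$ is centered Gaussian, is independent of $\big((u(x_i))_i,V'\big)$, and satisfies $\operatorname{Cov}Z\preceq\lambda I$ and $\operatorname{Var}Z_i\le1$. After averaging over the points,*
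$$\frac1s\,\mathbb E|Z|^2\ \ge\ v^2-C\theta(s)-\frac2\lambda.$$

*Proof.* Fix the points. Put $m_i:=\mathbb E[V(x_i)\mid u(x_1),\dots,u(x_s)]$ and $Y:=(V(x_i)-m_i)_i$. The Gaussian vector $Y$ is independent of $(u(x_i))_i$, and its covariance satisfies $\Sigma\preceq\Sigma_0:=\operatorname{Cov}\big((V(x_i))_i\big)$.

Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue greater than $\lambda$. Set $Z:=(I-\Pi)Y$ and $V':=m+\Pi Y$. The independence and covariance claims follow, and
$$\mathbb E|Z|^2=sv^2-\mathbb E|m|^2-\operatorname{tr}(\Pi\Sigma). \tag{13}$$
It remains to bound the averages of the last two terms over the points.

*The conditional mean.* Write $\|\cdot\|_{\mathbb P}$ for the $L^2$ norm of a random variable. Let $\pi$ be the orthogonal projection onto the span $\mathcal H$ of the coordinates of $u(x_2),\dots,u(x_s)$. This span has dimension at most $cs$.

Let $S$ be $V$ or one of the normalized coordinates $\sqrt c\,u_a$. Then $S(x)=\sum_k\sqrt{w_k}\,\xi_k\,e(k\cdot x)$, where $w_k\le p_k$ and the complex random variables $\xi_k$ are orthonormal. Extend $\pi$ complex-linearly. We have $\|\pi\xi_k\|_{\mathbb P}\le1$ and $\sum_k\|\pi\xi_k\|^2_{\mathbb P}\le cs$, so
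$$\int\|\pi S(x)\|_{\mathbb P}^2\,dx=\sum_kw_k\|\pi\xi_k\|_{\mathbb P}^2\le\theta(cs). \tag{14}$$

The variables $\sqrt c\,u_a(x_1)$, $a\le c$, are orthonormal. Let $\mathcal H_1$ be their span, and put $\beta^2:=\sum_a\|\pi\sqrt c\,u_a(x_1)\|_{\mathbb P}^2$. Write $m_1=h+h_1$ with $h\in\mathcal H$ and $h_1\in\mathcal H_1$. Since $|\mathbb E[hh_1]|\le\beta\|h\|_{\mathbb P}\|h_1\|_{\mathbb P}$, we have
$$\|m_1\|_{\mathbb P}^2\ge(1-\beta^2)\|h\|_{\mathbb P}^2.$$
By (10), we also have
$$\|m_1\|_{\mathbb P}^2=\mathbb E[V(x_1)h]\le\|\pi V(x_1)\|_{\mathbb P}\|h\|_{\mathbb P}.$$
Together these give $(1-\beta^2)\|m_1\|_{\mathbb P}^2\le\|\pi V(x_1)\|_{\mathbb P}^2$, an inequality that is trivial when $\beta\ge1$. As $\|m_1\|_{\mathbb P}\le1$, it follows that
$$\|m_1\|_{\mathbb P}^2\le\|\pi V(x_1)\|_{\mathbb P}^2+\beta^2.$$
The projection $\pi$ does not depend on $x_1$. By (14) and symmetry among the points, the average of $\mathbb E|m|^2$ is at most $s(1+c)\theta(cs)\le Cs\,\theta(s)$.

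*The large eigenvalues.* The entries of $\Sigma_0$ are $\sum_kp_k'\,e(k\cdot(x_i-x_j))$. Split it as $\Sigma_0=\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the modes with $p_k>1/s$. Both parts are positive semidefinite.

There are fewer than $s$ such modes, so $\operatorname{tr}\Sigma_1\le s\,\theta(s)$. By Parseval's identity, the average of $\|\Sigma_2\|_F^2$ over the points is at most
$$s+s^2\sum_{p_k\le1/s}p_k^2\le2s.$$
Put $t:=\operatorname{tr}(\Pi\Sigma)$. The rank of $\Pi$ is at most $t/\lambda$, so
$$t\le\operatorname{tr}(\Pi\Sigma_0)\le\operatorname{tr}\Sigma_1+\sqrt{t/\lambda}\,\|\Sigma_2\|_F.$$
Hence $t\le2\operatorname{tr}\Sigma_1+\|\Sigma_2\|_F^2/\lambda$, whose average is at most $2s\,\theta(s)+2s/\lambda$. Substituting both bounds in (13) finishes the proof. □

**Lemma 13 (A small class cannot fit Gaussian noise).** *Let $Z\in\mathbb R^s$ be centered Gaussian, with $\operatorname{Cov}Z\preceq\lambda I$ and $\operatorname{Var}Z_i\le1$. Let $1\le P\le s$, and let $\mathcal F\subset\mathbb R^s$ be nonempty. Suppose that for each $t\in\mathbb R$ the sets $\{i:f_i>t\}$, $f\in\mathcal F$, form a family of VC dimension at most $P$. Then*
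$$\mathbb E\inf_{f\in\mathcal F}|Z-f|^2\ \ge\ \mathbb E|Z|^2-Cs\,a^{9/10},\qquad a:=\frac{\lambda P\log(es/P)}s.$$

*Proof.* For every $f\in\mathbb R^s$,
$$|Z|^2-|Z-f|^2=2\int_0^\infty\Big[\sum_{i:f_i>t}(Z_i-t)+\sum_{i:f_i\le-t}(-Z_i-t)\Big]dt. \tag{15}$$
Fix $t>0$, and let $\mathcal A$ be the family of index sets that occur in the first sum. By Sauer's lemma (Sauer, 1972), $|\mathcal A|\le(es/P)^P$.

The variance of $\sum_{i\in A}Z_i$ is at most $\lambda|A|$. With $\eta:=2t/\lambda$, it follows that $\mathbb E\exp\big(\eta\sum_{i\in A}(Z_i-t)\big)\le1$ for every $A$. Jensen's inequality then gives
$$\mathbb E\max_{A\in\mathcal A}\sum_{i\in A}(Z_i-t)\le\frac{\log|\mathcal A|}{\eta}\le\frac{sa}{2t}.$$
The same expectation is at most $\sum_i\mathbb E(Z_i-t)_+\le se^{-t^2/2}$. Taking a weighted geometric mean of the two bounds, it is at most $s\,(a/2t)^{9/10}e^{-t^2/20}$.

The index sets in the second sum of (15) are the complements of the sets $\{i:f_i>-t\}$. So the same bound holds for that sum, with $-Z$ in place of $Z$. Move the supremum over $f$ inside the integral in (15) and take expectations. Since $\int_0^\infty t^{-9/10}e^{-t^2/20}\,dt<\infty$, the lemma follows. □
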